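# Extending Spanning Trees to Graphical Models with Cliques of Prescribed Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Borgelt and Kruse showed that a tree extended by an acyclic set of edges, each joining two nodes with a common neighbor, has hypertree structure and cliques of at most three nodes. They asked for conditions that allow larger cliques. We give a sufficient condition for every clique size and for added edges of any length. Link each added edge to the tree edges on the path between its ends. If this bipartite graph has treewidth $w$, the extended tree has a triangulation with cliques of at most $w+2$ nodes. This is sharp for every $w$, whereas known results on branch-width give $\lfloor 3(w+2)/2\rfloor$. For an arbitrary generating family of cycles we prove the bound $w+3$, which is sharp for $w\ge 3$. As a consequence, repeated use of the common neighbor rule, with parallel edges allowed, characterizes the treewidth of every extension of a tree up to an additive constant of 2.

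**Keywords:** Graphical Model, Spanning Tree, Treewidth, Fundamental Graph

## 1 Introduction

Exact inference in a graphical model is usually carried out in a join tree [9]. The graph is triangulated, and a table is stored for each maximal clique. Since the tables grow exponentially with the clique size, a learning algorithm should keep this size under control. For cliques of two nodes the best model is an optimum weight spanning tree [5]. For any larger bound, finding the best model is NP-hard [17].

It is therefore natural to start from the tree and to add edges under a rule that keeps the cliques small. Borgelt and Kruse [3] proposed to join only nodes with a common neighbor in the tree and to keep the added edges acyclic. They proved that the result has hypertree structure and cliques of at most three nodes, and they left open which conditions yield cliques of size 4, 5, and so on.

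We give such a condition for all sizes, and we drop the requirement of a common neighbor. The condition concerns only the way in which the tree paths bridged by the added edges overlap. For long edges the guarantee refers to a triangulation of the extended tree, as it must, since one long edge already creates a chordless cycle. For the edges admitted in [3] our condition is also necessary, and we determine exactly when no triangulation is needed.

## 2 Spanning Trees and Treewidth

Our results hold for every spanning tree, regardless of the dependence measure used to select it. All graphs are finite. Parallel edges and loops, which arise in the proofs, do not affect treewidth.

A graph has *hypertree structure* (is chordal) if every cycle of length at least four has a chord. We write $\omega(G)$ for the size of a largest clique. The *treewidth* $\mathrm{tw}(G)$ is the least $k$ such that $G$ has a chordal supergraph, or *triangulation*, with cliques of at most $k+1$ nodes.

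Equivalently, $G$ has a *tree decomposition* with bags of at most $k+1$ nodes. This is a family of node sets $W_t$, indexed by the positions $t$ of a tree, such that every edge lies within a bag and the bags containing any given node form a nonempty subtree. We use three standard facts.

* By merging nested neighboring bags, one can ensure that neighboring bags share at most $k$ nodes.
* For neighboring positions $s,t$, each component of $G-(W_s\cap W_t)$ meets only bags on one side of the edge $st$.
* Each component of $G-W_t$ meets only bags on the $s$-side of some edge $st$, and its neighbors lie in $W_s\cap W_t$.

A *bramble* is a family of nonempty connected node sets, any two of which intersect or are joined by an edge. A node set, or a subgraph, *covers* the bramble if it meets every member. The *order* of the bramble is the least size of a covering node set. Seymour and Thomas [16] proved that $\mathrm{tw}(G)\ge k$ if and only if $G$ has a bramble of order at least $k+1$.

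The *cycle space* $Z(G)$ consists of the edge sets in which all degrees are even. It is a vector space over $\mathrm{GF}(2)$, and for connected $G$ its dimension is $|E(G)|-|V(G)|+1$.

Now let $T$ be a tree with at least two nodes, let $F$ be a set of new edges on its nodes, and put $G=T+F$. We also write $F$ for the graph formed by the new edges on all nodes of $T$. Each $f\in F$ closes a unique cycle $C_f$ with $T$, and these *fundamental cycles* form a basis of $Z(G)$. The *fundamental graph* $B$ is the bipartite graph on $E(T)\cup F$ in which $f$ is adjacent to the tree edges of $C_f$.

More generally, for a family $\mathcal C$ of cycles of a graph $G$, the *incidence graph* $I$ is the bipartite graph on $E(G)\cup\mathcal C$ in which each cycle is adjacent to its edges. For the fundamental cycles, $I$ arises from $B$ by renaming each $f$ as $C_f$ and attaching $f$ to it as a leaf.

## 3 Extending Spanning Trees

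Several later methods grow a simple model while controlling its cliques. Elidan and Gould [7] add chains of edges, each of which raises a bound on the treewidth by at most one. The fractal tree algorithms of Pérez, Inza, and Lozano [14] pass from one clique size to the next by adding edges across the separators of a chordal graph. Ding et al. [6] optimize over the $k$-trees that contain a prescribed spanning path. These methods construct a triangulation together with the model. We look instead for a condition on the set of added edges, as in [3].

The best general bound in terms of $B$ that we know follows from four results on width parameters:

* The rank-width of $B$ is at most $\mathrm{tw}(B)+1$ [13].
* The branch-width of the cycle matroid of $G$ is the rank-width of $B$ plus one [12].
* If $G$ is not a forest, this number equals the branch-width $b$ of $G$ [8, 11].
* In that case $\mathrm{tw}(G)+1\le 3b/2$ [15].

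Together they give cliques of at most $\lfloor 3(\mathrm{tw}(B)+2)/2\rfloor$ nodes. Our main theorem removes the factor $3/2$.

**Theorem 1:** Let $G=T+F$ have the fundamental graph $B$.

(a) We have $\mathrm{tw}(G)\le \mathrm{tw}(B)+1$. That is, $G$ has a triangulation with cliques of at most $\mathrm{tw}(B)+2$ nodes.

(b) Suppose that every edge of $F$ joins two nodes with a common neighbor in $T$. Then
$$\mathrm{tw}(G)=\mathrm{tw}(B)+1=\mathrm{tw}(F)+1,\qquad \omega(G)=\omega(F)+1,$$
and $G$ has hypertree structure if and only if $F$ has.

The theorem of [3] is the case of (b) in which $F$ is acyclic. Part (b) is elementary and rests on the known decomposition of such graphs along their tree edges [2, 4]. The substance lies in (a), which we prove together with a companion result.

**Theorem 2:** Let $G$ be a connected graph with at least two nodes, possibly with parallel edges. If $I$ is the incidence graph of a family of cycles that generates $Z(G)$, then $\mathrm{tw}(G)\le\mathrm{tw}(I)+2$.

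The closest earlier results concern the faces of an embedded graph. Mazoit [10], extending work of Lapoire, showed that the treewidths of a graph and its dual in a 2-cell embedding of Euler genus $g$ differ by at most $g+1$. Theorem 2 needs no embedding. Partitions of the edges into connected parts, and a count of the nodes shared by three such parts, also appear in [10]. Here we combine them with brambles.

Let $H$ be a connected graph with at least one edge. A *splitting* of $H$ is a family $\mathcal P$ of connected subgraphs, called *pieces*, whose edge sets are nonempty and partition $E(H)$. A *boundary node* is a node that lies in more than one piece. The *defect* of the splitting is
$$\delta(\mathcal P)=\dim Z(H)-\sum_{P\in\mathcal P}\dim Z(P)=\sum_{P\in\mathcal P}(|V(P)|-1)-(|V(H)|-1).$$
The last expression shows that there are at most $\delta(\mathcal P)+|\mathcal P|-1$ boundary nodes. It also shows that merging two intersecting pieces does not increase the defect.

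**Lemma 1:** Consider a bramble of $H$ and a splitting of defect at most $d$.

(a) If the order is at least $d+2$, at most one piece covers the bramble.

(b) If the order is at least $d+3$, some piece covers the bramble.

**Proof:** Suppose that a member of the bramble contains no boundary node. Being connected, it lies in one piece and meets no other. That piece also contains all neighbors of the member, and hence covers the bramble.

(a) Suppose that two pieces cover. Since $H$ is connected, we can merge the other pieces into them, one at a time, until only two pieces remain. Both cover, and there are at most $d+1$ boundary nodes. Some member avoids these nodes and therefore misses one of the two pieces, a contradiction.

(b) Suppose that no piece covers. Merge two intersecting pieces as long as this can be done without creating a cover. In the final splitting no piece covers, but the union of any two intersecting pieces does.

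Consider the graph whose nodes are the final pieces, adjacent when they intersect. It is connected. It has no two disjoint edges, because merging along both would contradict (a). Hence it is a triangle or a star, where a single node counts as a star. For a triangle there are at most $d+2$ boundary nodes. For a star all boundary nodes lie in the central piece, which does not cover. In both cases some member avoids the boundary, so some piece covers, a contradiction. □

We now apply this lemma to contractions. Fix $G$, a generating family $\mathcal C$ of cycles with incidence graph $I$, and a bramble $\mathcal M$ of $G$ of order $m$.

For $X\subseteq E(G)$, let $G/X$ be the graph obtained by contracting $X$. All other edges are kept, even if they become loops or parallel. The images of the members of $\mathcal M$ form a bramble $\mathcal M/X$. A set of $j$ nodes of $G/X$ has a preimage of at most $j+|X|$ nodes, so $\mathcal M/X$ has order at least $m-|X|$.

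Let $W\subseteq V(I)$ with $|W|\le m-2$, and write $W=X\cup Y$ with $X\subseteq E(G)$ and $Y\subseteq\mathcal C$. If a component $K$ of $I-W$ contains edges of $G$, let $P_K$ be the subgraph of $G/X$ formed by these edges. For each cycle $C\in K$, the set $C\setminus X$ is connected in $G/X$ and lies in $P_K$. As $K$ is connected, so is $P_K$. Thus the subgraphs $P_K$ form a splitting of $G/X$.

The sets $C\setminus X$ with $C\in\mathcal C$ generate $Z(G/X)$, and all those with $C\notin Y$ lie in $\sum_K Z(P_K)$. Hence *this splitting has defect at most $|Y|$.*

Call $K$ *heavy for $W$* if $P_K$ covers $\mathcal M/X$. By Lemma 1(b),
$$\text{every } W \text{ with } |W|\le m-3 \text{ has a heavy component.}\tag{1}$$

**Lemma 2:** Let $W\subseteq W'$ and $|W'|\le m-2$. If $K$ is heavy for $W$ and $K'$ is heavy for $W'$, then $K'\subseteq K$.

**Proof:** Otherwise $K$ and $K'$ are disjoint. Write $W'=X'\cup Y'$ as above. The image of $P_K$ in $G/X'$ is connected and covers $\mathcal M/X'$. This bramble has order at least $|Y'|+2$, so the image is not a single node. None of its edges belongs to $K'$.

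In the splitting defined by $W'$, merge all pieces that contain an edge of this image. Their union is a connected covering piece different from $P_{K'}$, and the defect is still at most $|Y'|$. This contradicts Lemma 1(a). □

**Lemma 3:** Let $m\ge w+3$. Consider a tree decomposition of $I$ in which bags have at most $w+1$ elements and neighboring bags share at most $w$. Then there is a position $t$ such that

(i) for each neighbor $s$, the set $W_s\cap W_t$ has a heavy component on the $t$-side of $st$;

(ii) the bag $W_t$ has no heavy component.

**Proof:** By (1) we can choose a heavy component $K_{st}$ for each $W_s\cap W_t$. Direct the edge $st$ towards the side of $K_{st}$. A finite directed tree has a position $t$ without outgoing edges, and this position satisfies (i).

A heavy component for $W_t$ would lie on the $s$-side of some edge $st$. By Lemma 2 it would also be contained in $K_{st}$, which lies on the $t$-side. This proves (ii). □

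**Proof of Theorem 2:** Let $w=\mathrm{tw}(I)$. If $\mathrm{tw}(G)\ge w+3$, there is a bramble of order $m\ge w+4$. By (1), every set of at most $w+1$ elements then has a heavy component. This contradicts Lemma 3(ii). □

For fundamental cycles the tree allows us to save one more node.

**Proof of Theorem 1:** (a) The case $F=\emptyset$ is trivial, so let $w=\mathrm{tw}(B)\ge1$. Suppose that $\mathrm{tw}(G)\ge w+2$, and take a bramble $\mathcal M$ of order at least $w+3$. Let $I$ be the incidence graph of the fundamental cycles.

Choose an optimal tree decomposition of $B$ in which neighboring bags share at most $w$ elements. Rename each $f$ as $C_f$ and attach a leaf bag $\{C_f,f\}$ to a bag containing $C_f$. This gives a decomposition of $I$ to which Lemma 3 applies. The resulting position $t$ is not one of the new leaves: otherwise (i) would say that the two ends of $f$ cover $\mathcal M$.

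We thus obtain a set $W=W_t=X\cup Y$ with the following properties:

* $X\subseteq E(T)$, $Y$ is a set of fundamental cycles, and $|W|\le w+1$;
* no component of $I-W$ is heavy;
* every component of $I-W$ has at most $w$ neighbors in $I$.

Put $T'=T/X$, which is a spanning tree of $G/X$.

*Claim. Let $K$ be a component of $I-W$ that contains a tree edge. Then its tree edges form a subtree $S_K$ of $T'$, and some component $R_K$ of $T'-E(S_K)$ covers $\mathcal M/X$.*

Let $X_0\subseteq X$ and $Y_0\subseteq Y$ be the neighbors of $K$, so that $|X_0|+|Y_0|\le w$. Put $F_0=\{f: C_f\in Y_0\}$. Since $K$ is also a component of $I-(X_0\cup Y_0)$, its edges form a connected subgraph $P$ of $G/X_0$.

If an added edge $f$ lies in $K$, so does $C_f$, because $C_f$ is the only neighbor of $f$ in $I$ and $K\neq\{f\}$. Therefore $f\notin F_0$, and the path in $T/X_0$ between the ends of $f$ lies in $P$. It follows that the tree edges of $K$ form a subtree $S$ of $T/X_0$ with $V(S)=V(P)$.

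For $a\in V(S)$, let $R_a$ be the component of $T/X_0-E(S)$ that contains $a$. If an added edge $f$ joins two different components $R_a$, then $C_f$ contains an edge of $S$. Hence $C_f\in K$ or $C_f\in Y_0$, so $f$ belongs to $P$ or to $F_0$. Consequently $G/X_0$ has a splitting with the following pieces:

* the subgraph $P$;
* each edge of $F_0$ on its own;
* for each $a$, the remaining edges with both ends in $R_a$, if there are any.

The pieces of the first and third kinds are spanned by subtrees that partition the edges of $T/X_0$. Their values $|V(\cdot)|-1$ therefore sum to $|V(G/X_0)|-1$. Each piece of the second kind adds at most one, so the defect is at most $|Y_0|$.

The bramble $\mathcal M/X_0$ has order at least $w+3-|X_0|\ge|Y_0|+3$. By Lemma 1(b), one of the pieces covers it. This piece is not a single edge, since the order is at least three. Nor is it $P$, since the image of $P$ in $G/X$ is $P_K$, and $K$ is not heavy for $W$. So some $R_a$ covers $\mathcal M/X_0$. Contracting $X\setminus X_0$, which contains no edge of $S$, gives the claim.

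Each edge of $T'$ belongs to exactly one subtree $S_K$. Direct the edges of $S_K$ towards the unique node that $S_K$ shares with $R_K$. Let $z$ be a node of $T'$ without outgoing edges.

If $S_K$ has an edge at $z$, then $z$ must be the node shared by $S_K$ and $R_K$. The set $D_K$ of nodes outside $R_K$ then consists of those nodes whose path from $z$ begins with an edge of $S_K$. As $K$ ranges over the components with a tree edge at $z$, the sets $D_K$ partition $V(T')\setminus\{z\}$.

An edge of $G/X$ between two different sets $D_K$ and $D_{K'}$ is an added edge $f$ whose cycle $C_f$ contains edges of both $K$ and $K'$. This forces $C_f\in Y$. Let $U$ consist of $z$ and one end of each such edge. Then $|U|\le|Y|+1$, whereas $\mathcal M/X$ has order at least $w+3-|X|\ge|Y|+2$. Hence some member of $\mathcal M/X$ avoids $U$. Being connected, it lies in a single set $D_K$. It therefore misses $R_K$, contrary to the claim. This proves (a).

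(b) For a node $v$, let $F_v$ be the subgraph of $F$ induced by the tree neighbors of $v$. Let $G_v$ be $F_v$ with $v$ joined to all its nodes. Every added edge has a unique midpoint $v$ in $T$ and so belongs to exactly one $F_v$.

The node sets of the graphs $G_v$ form a tree decomposition of $G$ indexed by $T$. Neighboring bags share just the two ends of a tree edge, which form a clique. Thus every clique and every chordless cycle of $G$ lies in one $G_v$, and
$$\mathrm{tw}(G)=1+\max_v\mathrm{tw}(F_v),\qquad \omega(G)=1+\max_v\omega(F_v).$$
Moreover, $G$ is chordal if and only if all $F_v$ are.

Next, every cycle of $F$ lies in one $F_v$. To see this, color $T$ properly with two colors, so that all nodes of the cycle have the same color. If consecutive edges $xy$ and $yz$ had different midpoints, then $x$ and $z$ would lie in different components of $T-y$. The rest of the cycle would need an edge with midpoint $y$, but the ends of such an edge have the other color. Hence the treewidth and the clique number of $F$ are the maxima of those of the $F_v$, and $F$ is chordal if and only if all $F_v$ are.

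Finally, place a copy of each $F_v$ on the set of tree edges at $v$. The union of these copies is a subgraph of the line graph of $T$, so each of its cycles lies in one copy. Subdividing all its edges yields $B$ and does not change the treewidth. Therefore $\mathrm{tw}(B)=\max_v\mathrm{tw}(F_v)$. □

Theorem 1 makes the clique size $c$ a parameter of greedy learning: examine the candidate edges in order of their scores, and accept an edge if $\mathrm{tw}(B)$ stays at most $c-2$. For $c=3$ this means that $B$ stays acyclic. For $c=4$ it means that $B$ can be reduced to nothing by repeatedly removing a node with at most two neighbors and joining these neighbors. Our proof does not construct the join tree, but for fixed $c$ both the test and the construction take linear time in the size of the respective graph [1].

For long edges the condition is not necessary. If $T$ is the path $v_0,\dots,v_{2j}$ and $v_0$ is joined to all other nodes, then $G$ has treewidth 2, although $B$ contains $K_{j,j}$. Theorem 2 closes this gap up to an additive constant, because it allows added edges to serve as shortcuts for later ones.

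A *stepwise extension* of $T$ adds edges one at a time. Each step chooses existing edges $uz$ and $zv$ with $u\ne v$, adds a new edge $uv$, and records the resulting triangle. The new edge may be parallel to an old one. The *width* of the extension is the treewidth of the incidence graph of the recorded triangles.

**Theorem 3:** Let $T$ be a spanning tree of a graph $G$ with at least two nodes. Let $w^*$ be the least width of a stepwise extension of $T$ whose result contains $G$. Then
$$w^*\le\mathrm{tw}(G)\le w^*+2.$$

**Proof:** Each recorded triangle contains an edge that no earlier one contains. The triangles are therefore independent, and by their number they form a basis of the cycle space of the result. The upper bound follows from Theorem 2.

For the lower bound, let $k=\mathrm{tw}(G)$ and take a tree decomposition of $G$ with nonempty bags $V_t$ of at most $k+1$ nodes. Assign each edge of $T$ to one bag that contains it, and let $T_t$ be the set of edges assigned to $t$.

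We use two operations on trees. An *exchange* takes edges $uz$ and $zv$ and replaces $uz$ by a new edge $uv$. To *eliminate* $z$, perform exchanges at $z$ until it is a leaf, and then delete it. Both operations yield a tree. Each exchange will be one step of the extension, in which, of course, all edges ever created are kept.

For neighboring positions $s,t$, define a set of edges $M_{s\to t}$ recursively, in the manner of join tree propagation. Pool $T_s$ with the sets $M_{r\to s}$ from the neighbors $r\ne t$. Then eliminate the nodes of $V_s\setminus V_t$, fixing all choices once. The edges that remain form $M_{s\to t}$.

To see that this is well defined, fix a root position, start from $T$, and compute the sets directed towards the root from the leaves inwards. A node of $V_s\setminus V_t$ occurs only in bags on the $s$-side of $st$. When it is eliminated, all current edges at it are therefore in the pool of $s$. So every operation is a valid operation on the entire current tree, and at the end exactly the nodes of the root bag remain. It follows that, for every $t$,
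$$\tau_t=T_t\cup\bigcup_s M_{s\to t}$$
is the edge set of a tree on $V_t$. In particular, $|\tau_t|\le k$.

We now build a tree decomposition of the incidence graph. Put the bag $\tau_t$ at each position $t$, and the bag $M_{s\to t}\cup M_{t\to s}$ in the middle of each edge $st$. The eliminations that define $M_{s\to t}$ transform $\tau_s$ into this middle bag. For each of their exchanges, turning a tree $\tau$ into $\tau'$ with triangle $\Delta$, insert the two bags $\tau\cup\{\Delta\}$ and $\tau'\cup\{\Delta\}$, in order, between $s$ and the middle. Do the same from the side of $t$.

It remains to create the edges of $G$ outside $T$. For such an edge $uv$, choose $t$ with $u,v\in V_t$, and let $u=x_0,\dots,x_d=v$ be the path in $\tau_t$. If $d=1$, a copy of $uv$ exists already. Otherwise create $ux_2,\dots,ux_d$ by successive exchanges, and attach their bags to $t$ as a separate path.

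All bags have at most $k+1$ elements. Each triangle lies in two consecutive bags, which together contain its three edges. Every occurrence of an edge can be traced back through consecutive bags to the one place where that edge was assigned or created. We thus have a tree decomposition, and $w^*\le k$. □

## 4 Sharpness of the Results

Theorem 1(a) is attained for every $w$. Let $T$ be a star with $w+1$ leaves and add all edges between the leaves. Then $G=K_{w+2}$, and $\mathrm{tw}(B)=w$ by part (b). Table 1 compares our bound with the one derived from earlier work in Section 3.

| $\mathrm{tw}(B)$ | 1 | 2 | 3 | 4 | 10 | $w$ |
|---|---|---|---|---|---|---|
| from [8, 11, 12, 13, 15] | 4 | 6 | 7 | 9 | 18 | $\lfloor 3(w+2)/2\rfloor$ |
| Theorem 1 | 3 | 4 | 5 | 6 | 12 | $w+2$ |

Table 1: Guaranteed clique size of a triangulation of $T+F$.

The constant 2 in Theorems 2 and 3 is needed for every width $w\ge3$. Name the nodes of $K_6$ as $a_i,b_i$, with indices modulo 3, and its edges as
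$$p_i=a_ia_{i+1},\quad q_i=a_ib_i,\quad r_i=a_ib_{i+1},\quad s_i=b_ia_{i+1},\quad t_i=b_ib_{i+1}.$$
Start from the tree with edges $p_1,p_2,q_0,q_1,q_2$. Add $p_0$, then the $r_i$, the $s_i$, and the $t_i$, using the triangles
$$\gamma=\{p_0,p_1,p_2\},\quad \rho_i=\{p_i,q_{i+1},r_i\},\quad \sigma_i=\{p_i,q_i,s_i\},\quad \theta_i=\{q_i,r_i,t_i\}.$$

Remove the elements of the incidence graph one at a time, each time making the neighbors of the removed element a clique. First remove all $s_i,t_i,\sigma_i,\theta_i,r_i$, in this order. Each has at most two neighbors when it is removed. Next remove each $p_i$, whose neighbors are now $\gamma,\rho_i,q_i$, and then each $q_i$, whose neighbors are now $\gamma,\rho_{i-1},\rho_i$. Four elements remain. Hence the width is at most 3, while $\mathrm{tw}(K_6)=5$.

To pass from $K_n$ to $K_{n+1}$, attach a new leaf $z$ to a node $u$ of the tree, and add each further edge $zx$ with the triangle $zux$. Without the element $zu$, the new incidence graph is the old one with pendant paths attached. So the width grows by at most one. For every $w\ge3$ we obtain a stepwise extension of width at most $w$ whose result $K_{w+3}$ has treewidth $w+2$.

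## 5 Conclusions and Future Work

The acyclicity rule of Borgelt and Kruse is the first case of a general bound: the treewidth of an extended tree exceeds that of its fundamental graph by at most one. This gives a condition for every clique size, which is sufficient for arbitrary added edges and also necessary for edges between nodes with a common neighbor. Stepwise extensions, with parallel edges allowed, capture every supergraph of the tree at a loss of at most two in the bound on the clique size.

These results are structural. They do not say how well a greedily selected extension fits the data, and we have not tested this experimentally. Two further tasks remain. One is to convert a tree decomposition of $B$ directly into a join tree for $G$, in time polynomial also in the width. The other is to find a weighted version that bounds the table sizes when the attributes have domains of different sizes.
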